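# Counting Consumption Humps in Mean Field Games with Habit Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many humps equilibrium consumption can have in the power utility mean field game of Liang and Zhang (2024), which has finitely many classes of agents, utility exponents in $(0,1)$, no discounting and no common noise. Suppose first that all agents share one habit intensity. Then, in every equilibrium, the consumption-to-wealth ratio and the mean spending of each class have at most one hump, and aggregate spending has none. For identical agents we find all initial data that produce a hump in the ratio. Such data exist exactly when the competition weight exceeds $1/2$ and the horizon exceeds an explicit bound. These restrictions depend on the intensity being common. For any two distinct intensities, suitably chosen populations have equilibria with arbitrarily many humps, in the aggregate or in a single class. If the two intensities may also be chosen, every positive continuous function on a given horizon is a uniform limit of equilibrium aggregate spending paths.

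## 1 Introduction

Household spending tends to rise and then fall over the life cycle; see Thurow (1969) and Fernández-Villaverde and Krueger (2007). Habit formation is one proposed explanation. For a single agent with an internal habit, Kraft et al. (2017) give sufficient conditions for a hump. Angoshtari et al. (2023) give necessary and sufficient conditions in a deterministic model with a habit constraint.

When the habit is external, as in Abel (1990), consumption is the outcome of a game. In the game of Lacker and Soret (2020), whose benchmark has no memory, every equilibrium consumption-to-wealth ratio is monotone in time. Mean field games whose benchmark does have memory display humps in numerical experiments.

This paper asks which shapes such an equilibrium can take. One might expect each new class of agents to add new turning points, so that a sufficiently heterogeneous population could produce any profile. We show that this depends on a single parameter, the intensity $\delta$ with which an agent's habit follows her consumption.

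The closest works are Bo et al. (2022) and Liang and Zhang (2024). The former observe a hump numerically when the initial habit is high. The latter add a terminal wealth benchmark, observe a hump with two classes and a low initial habit, and attribute it to heterogeneity. Both papers take $\delta$ to be common to all agents as a technical convenience. To our knowledge, neither they nor later work bound the number of humps or characterize when one occurs. We distinguish the consumption-to-wealth ratio, which Liang and Zhang plot, from spending, which the empirical literature measures.

Our contributions to the model of Liang and Zhang are the following.

1. With a common intensity, the ratio and the spending of each class have at most one hump, whatever the number of classes. Aggregate spending has none (Theorem 3.1). We give thresholds for a class to have a hump, and they are sharp when the horizon, weights and initial data are free (Proposition 3.3).
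2. For identical agents we obtain the complete phase diagram (Theorem 3.4). Heterogeneity is necessary for a hump in spending, but not for a hump in the ratio.
3. For any two distinct intensities, the number of humps is unbounded over populations (Theorems 4.1 and 4.3). If the intensities are also free, aggregate spending can approximate any positive continuous path (Theorem 4.2), in the spirit of Debreu (1974). All these examples keep the initial wealth and initial habit common to all agents.

The proofs rest on the observation that the contributions of the classes to habit growth solve a Lotka–Volterra competition system. With a common intensity we differentiate the total population of this system twice. This device comes from the bounded variation estimates of Perthame and Barles (2008); see also Lorz et al. (2011, Section 4). With two intensities, the growth rate can overshoot when a class with long memory displaces one with short memory, and we iterate this effect.

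Section 2 sets up the game. Sections 3 and 4 treat one and two intensities. Section 5 evaluates two examples and Section 6 concludes. Two auxiliary results are proved in the Appendix.

## 2 Problem Formulation

Fix $T>0$. There are $K$ classes, with weights $F_k>0$ summing to one. Class $k$ has market parameters $\mu_k,\sigma_k>0$, utility exponent $p_k\in(0,1)$, competition weight $\theta_k\in(0,1]$ and habit intensity $\delta_k>0$. All agents start with wealth $x_0>0$ and habit $z_0>0$.

An agent of class $k$ chooses progressively measurable proportions $\pi$ and $c\ge0$. Her wealth follows
$$dX_t=X_t\big[(\pi_t\mu_k-c_t)\,dt+\pi_t\sigma_k\,dW_t\big],\qquad X_0=x_0,$$
where $W$ is her own Brownian motion. Given a positive continuous function $Z$ and a constant $\overline X>0$, she maximizes
$$\frac1{p_k}\,\mathbb E\left[\int_0^T\Big(\frac{c_tX_t}{Z_t^{\theta_k}}\Big)^{p_k}dt+\Big(\frac{X_T}{\overline X^{\theta_k}}\Big)^{p_k}\right].$$
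Let $c^k$ and $X^k$ denote her optimal *ratio* and wealth. We call $C^k_t:=\mathbb E[c^k_tX^k_t]$ the *spending* of class $k$, and $\overline C:=\sum_kF_kC^k$ *aggregate spending*.

**Definition 2.1** (Mean field equilibrium). The pair $(Z,\overline X)$ is an equilibrium if
$$Z_t=\sum_kF_k\Big(z_0e^{-\delta_kt}+\delta_k\int_0^te^{-\delta_k(t-s)}C^k_s\,ds\Big),\qquad \log\overline X=\sum_kF_k\,\mathbb E[\log X^k_T].$$

With a common intensity this is the equilibrium of Liang and Zhang (2024). We need no uniqueness result, since our upper bounds hold for every equilibrium and our examples are constructed directly.

With $\kappa_k:=\mu_k/\sigma_k$, put
$$\gamma_k:=\frac{\theta_kp_k}{1-p_k},\qquad a_k:=\frac{p_k\kappa_k^2}{2(1-p_k)^2},\qquad b_k:=\frac{(2-p_k)\kappa_k^2}{2(1-p_k)^2},$$
$$\alpha_k:=1+\gamma_k,\qquad \nu_k:=\frac{b_k-a_k}{2},\qquad r_k:=\frac{b_k}{\alpha_k},\qquad r^*:=\max_kr_k .$$
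Every pair $(b,\gamma)\in(0,\infty)^2$ arises from a class with $\theta=1$ and $p=\gamma/(1+\gamma)$, and for this class $a=b\gamma/(2+\gamma)$. We may therefore specify a class with $\theta=1$ by $(b,\gamma)$, or by $(\alpha,r)$.

The best response is the solution of a Merton problem. By Liang and Zhang (2024, Section 3.2), it is unique and is given by $\pi^k=\mu_k/((1-p_k)\sigma_k^2)$ and
$$c^k_t=\frac{e^{a_kt}Z_t^{-\gamma_k}}{N^k_t},\qquad N^k_t:=\int_t^Te^{a_ks}Z_s^{-\gamma_k}ds+e^{a_kT}\,\overline X^{-\gamma_k}.\tag{2.1}$$
Since $c^k=-\dot N^k/N^k$, we have $\exp(-\int_0^tc^k)=N^k_t/N^k_0$. Moreover $\pi^k\mu_k=2\nu_k$ and $(\pi^k\sigma_k)^2=a_k+b_k$. Hence, with $\lambda_k:=x_0/N^k_0$,
$$C^k_t=\lambda_ke^{b_kt}Z_t^{-\gamma_k},\qquad \mathbb E[\log X^k_T]=\log\lambda_k+\nu_kT-\gamma_k\log\overline X.\tag{2.2}$$

For $\Lambda\in(0,\infty)^K$ and $F$ in the closed simplex, consider the *forward system*
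$$\dot Y^k=\delta_k(Q^k-Y^k),\quad Y^k_0=F_kz_0,\qquad Q^k_t:=\Lambda_ke^{b_kt}Z_t^{-\gamma_k},\qquad Z:=\sum_kY^k.\tag{2.3}$$
The bound $Z_t\ge z_0e^{-t\max_k\delta_k}$ shows that it has a unique global solution. This solution is real analytic in $t$ and continuous in the data. By (2.2), $(Z,\overline X)$ is an equilibrium if and only if, for some $\Lambda$, the function $Z$ solves (2.3) on $[0,T]$ and
$$\log\overline X=\frac{\sum_kF_k(\log\Lambda_k-\log F_k+\nu_kT)}{\sum_kF_k\alpha_k},\qquad \Lambda_kN^k_0=F_kx_0\quad\text{for all }k.\tag{2.4}$$
In that case $\Lambda_k=F_k\lambda_k$ and $Q^k=F_kC^k$.

The next lemma, proved in Appendix A, lets us construct equilibria from (2.3) alone.

**Lemma 2.2.** *Fix the parameters of the classes, $T$, $z_0$ and $\Lambda\in(0,\infty)^K$. There exist positive weights $F$ and $x_0>0$ for which the solution of (2.3), with $\overline X$ given by (2.4), is an equilibrium.*

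Let $g:=\dot Z/Z$ be the growth rate of the habit and put $h_k:=\delta_kQ^k/Z$. Then
$$\dot h_k=\alpha_kh_k(r_k-g),\qquad g=\sum_kh_k-\sum_k\delta_k\frac{Y^k}{Z}.\tag{2.5}$$
In equilibrium, (2.1) and (2.2) give
$$\frac{\dot C^k}{C^k}=b_k-\gamma_kg,\qquad w^k:=\frac{\dot c^k}{c^k}=c^k+a_k-\gamma_kg,\qquad c^k_T=\Big(\frac{\overline X}{Z_T}\Big)^{\gamma_k}.\tag{2.6}$$

**Definition 2.3.** A *hump* of a function on $[0,T]$ is a strict local maximum in $(0,T)$.

The functions $Z$, $c^k$, $C^k$ and $\overline C$ are real analytic. For such a function $f$, having a hump is equivalent to the existence of $s<t$ with $\dot f_s>0>\dot f_t$.

## 3 Mean Field Equilibrium with a Common Habit Intensity

Throughout this section $\delta_k=\delta$ for all $k$. Thus $g=\sum_kh_k-\delta$, and the function $Z$ in (2.3) does not depend on $F$.

### 3.1 Heterogeneous Agents

**Theorem 3.1.** *Assume a common habit intensity. The following hold in every equilibrium and for every class $k$.*

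(i) *The sets $\{t:\dot c^k_t>0\}$ and $\{t:\dot C^k_t>0\}$ are intervals, possibly empty. In particular, $c^k$ and $C^k$ each have at most one hump.*

(ii) *Neither $\overline C$ nor $Z$ has a hump.*

(iii) *If $c^k$ has a hump, then $\gamma_kr^*>a_k$. If $C^k$ has a hump, then $\gamma_kr^*>b_k$.*

Since $\gamma_kr_k<b_k$, the spending of a class can have a hump only if another class has a strictly larger rate $r_j$. The theorem follows from a property of the habit growth rate.

**Lemma 3.2.** *For every solution of (2.3) there is $\tau\in[0,\infty]$ such that $\dot g\le0$ on $[0,\tau)$, while $\dot g>0$ and $g<r^*$ on $(\tau,\infty)$. Moreover, $g_t\to r^*$ as $t\to\infty$.*

*Proof.* By (2.5), $\dot g=\sum_k\alpha_kh_k(r_k-g)$. Differentiating again, with $A:=\sum_k\alpha_kh_k$, gives
$$\ddot g+A\dot g=\sum_k\alpha_k^2h_k(r_k-g)^2\ge0 .$$
Thus $\dot g_t\exp(\int_0^tA)$ is nondecreasing, which yields $\tau$. The formula for $\dot g$ shows that $\dot g>0$ forces $g<r^*$.

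Consequently $-\delta<g\le\max(g_0,r^*)$. Since $g$ is eventually monotone, it has a limit $g_\infty$. If $g_\infty<r^*$, some $h_k$ tends to infinity, although $h_k\le g+\delta$. If $g_\infty>r^*$, every $h_k$ tends to zero, and then $g_\infty=-\delta$. Both cases are impossible. ∎

*Proof of Theorem 3.1.* **(i)** By (2.6), $\dot w^k=c^kw^k-\gamma_k\dot g$. Hence $V^k_t:=w^k_t\exp(-\int_0^tc^k)$ satisfies
$$\dot V^k_t=-\gamma_k\dot g_t\exp\Big(-\int_0^tc^k\Big).\tag{3.1}$$
By Lemma 3.2, both $V^k$ and $b_k-\gamma_kg$ are nondecreasing before $\tau$ and decreasing after $\tau$. Each is therefore positive on an interval, and they have the signs of $\dot c^k$ and $\dot C^k$ respectively. Two humps would make the derivative take the signs $+,-,+$ in this order, which is impossible.

**(ii)** Suppose that $\dot{\overline C}=0$ at some time. Since $\delta\overline C=(g+\delta)Z$ and $\dot{\overline C}=\sum_kQ^k(b_k-\gamma_kg)$, at that time
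$$\dot g=-g(g+\delta),\qquad g\sum_k\gamma_kQ^k=\sum_kb_kQ^k .$$
It follows that
$$\ddot{\overline C}=\sum_kQ^k(b_k-\gamma_kg)^2-\dot g\sum_k\gamma_kQ^k=\sum_kQ^k(b_k-\gamma_kg)^2+(g+\delta)\sum_kb_kQ^k>0 .$$
Every critical point of $\overline C$ is thus a strict minimum. The same is true of $Z$, because $g=0$ implies $\dot g=\sum_kb_kh_k>0$.

**(iii)** A hump of $c^k$ gives $s<t$ with $V^k_s>0>V^k_t$. Then $t>\tau$, so $g_t<r^*$ and $0>w^k_t>a_k-\gamma_kr^*$. For $C^k$, apply the same argument to $b_k-\gamma_kg$. ∎

**Remark 1.** The proof does not use (2.4). It therefore also covers class-dependent initial wealth and initial habit, as well as the multiplicative model of Bo et al. (2022), where $\overline X$ is replaced by $1$. The positivity of the $b_k$ is used in (ii), and it may fail if agents discount the future.

The restrictions in (i) and (iii) cannot be improved.

**Proposition 3.3.** *Fix a common intensity $\delta$.*

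(i) *Fix the classes. If $\gamma_kr^*>a_k$ (resp. $\gamma_kr^*>b_k$), then for some $T$, $F$, $x_0$, $z_0$ there is an equilibrium in which $c^k$ (resp. $C^k$) has a hump.*

(ii) *Let $K=2$, $\theta_1<1/2$ and $\gamma_1r_2>b_1$. For some $T$, $F$, $x_0$, $z_0$ there is an equilibrium in which both $c^1$ and $C^1$ first fall, then rise, then fall.*

*Proof.* Fix $\Lambda$ and $z_0$, and take for each $T$ an equilibrium from Lemma 2.2. We have $\nu_j/\alpha_j<r^*/2$ and $-\sum_jF_j\log F_j\le\log K$. Hence (2.4) gives $\log\overline X\le r^*T/2+M$, with $M$ independent of $T$. By Lemma 3.2, $T^{-1}\log Z_T\to r^*$. So $c^k_T\to0$ by (2.6), and
$$w^k_T\to a_k-\gamma_kr^*,\qquad \dot C^k_T/C^k_T\to b_k-\gamma_kr^*\qquad(T\to\infty).\tag{3.2}$$

**(i)** Take $z_0=1$ and $\sum_j\Lambda_j<1$. Then $g_0<0$, so $c^k$ and $C^k$ increase at time $0$. By (3.2), the relevant one decreases at time $T$ when $T$ is large.

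**(ii)** For every class, $\gamma_k\nu_k=\theta_ka_k$, and therefore
$$\gamma_kr_k-a_k=(2\theta_k-1)a_k/\alpha_k.\tag{3.3}$$
In particular $\gamma_1r_1<a_1<b_1$. Let $\Lambda_1=1$, $\Lambda_2\le1$, $z_0\le1$ and $T\ge1$. Then $Z$ is bounded on $[0,1]$ uniformly in these data, so (2.1) gives $c^1_0\le M'z_0^{-\gamma_1}$ for a constant $M'$. On the other hand, $g_0\ge\delta(z_0^{-1-\gamma_1}-1)$. Fix $z_0$ so small that these bounds force $\gamma_1g_0>c^1_0+b_1$. Both paths then decrease at time $0$.

When $\Lambda_2=0$ we have $g_t\to r_1$, so $\gamma_1g_{t_1}<a_1$ at some time $t_1$. This inequality persists for small $\Lambda_2>0$, and both paths then increase at $t_1$. By (3.2), both decrease at $T$ when $T$ is large. Theorem 3.1(i) excludes further phases. ∎

### 3.2 Homogeneous Agents

Let $K=1$ and drop the class index. Spending has no hump by Theorem 3.1, so it remains to describe the ratio. For $y>0$ define
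$$y^*:=1+\frac r\delta,\qquad \zeta_y(t):=e^{-\alpha\delta t}+\frac y{y^*}\big(e^{bt}-e^{-\alpha\delta t}\big),\qquad H(y):=\frac{\delta ye^{bT}}{\zeta_y(T)},$$
$$\Xi(y):=y\int_0^Te^{at}\zeta_y(t)^{-\gamma/\alpha}dt+y^{1/\alpha}e^{(a-\gamma\nu/\alpha)T},\qquad \psi(h):=\Big(\frac h\delta e^{-aT/p}\Big)^{\gamma/\alpha}+a+\gamma\delta-\gamma h .$$

Since $y/\zeta_y(t)$ is strictly increasing in $y$, the function $H$ is strictly increasing, and $\Xi$ is an increasing bijection of $(0,\infty)$. Hence the equation
$$\frac1{\Xi(y)}+\frac{a+\gamma\delta}{y}=\gamma\delta$$
has a unique root $y_0$. The function $\psi(h)/h$ decreases strictly from $+\infty$ to $-\gamma$, and $H(0+)=0$. So $\psi(H(y))$ is positive for $y<y_T$ and negative for $y>y_T$, for a unique $y_T\in(0,\infty]$. Put $\rho_0:=\Xi(y_0)$ and $\rho_T:=\Xi(y_T)$, with $\Xi(\infty):=\infty$.

**Theorem 3.4.** *Let $K=1$.*

(i) *The equilibrium ratio $c$ rises and then falls if $\rho_T<x_0/z_0<\rho_0$. It falls and then rises if $\rho_0<x_0/z_0<\rho_T$. It is monotone in all other cases.*

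(ii) *The hump occurs for some initial data, that is, $\rho_T<\rho_0$, if and only if*
$$\theta>\frac12\qquad\text{and}\qquad T>\frac pa\left[\log\Big(1+\frac r\delta\Big)-\frac\alpha\gamma\log\frac{(2\theta-1)a}{\alpha}\right].$$

*Proof.* **(i)** Put $y:=\lambda z_0^{-\alpha}=C_0/z_0$. Equation (2.3) is linear in $Z^\alpha$, and its solution is $Z_t^\alpha=z_0^\alpha\zeta_y(t)$. The conditions (2.4) become $\overline X^\alpha=z_0^\alpha ye^{\nu T}$ and $\Xi(y)=x_0/z_0$. They determine the equilibrium.

The function $h=g+\delta$ solves $\dot h=\alpha h(\delta y^*-h)$, with $h(0)=\delta y$ and $h(T)=H(y)$. By (3.1), $V$ is strictly decreasing if $y<y^*$, constant if $y=y^*$, and strictly increasing if $y>y^*$. The shape of $c$ is thus determined by the signs of $w_0$ and $w_T$. Using $c_0=C_0/x_0=y/\Xi(y)$ and $b-\nu=a/p$, we obtain from (2.6)
$$\frac{w_0}{y}=\frac1{\Xi(y)}+\frac{a+\gamma\delta}{y}-\gamma\delta,\qquad w_T=\psi(H(y)).$$
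These have the signs of $y_0-y$ and $y_T-y$, which proves (i).

**(ii)** We claim that $y_T<y_0$ if and only if $y_T<y^*$. If $y_T<y<y_0$, then $V_0>0>V_T$, so $y<y^*$. Conversely, suppose $y_T<y^*$ and take $y=y_T$. Then $V$ decreases strictly to $V_T=0$, so $w_0>0$ and $y_T<y_0$.

Since $H(y^*)=\delta y^*=r+\delta$, the inequality $y_T<y^*$ means that $\psi(r+\delta)<0$. By (3.3), this reads
$$\big(y^*e^{-aT/p}\big)^{\gamma/\alpha}<(2\theta-1)a/\alpha,$$
which is the stated condition. ∎

Since $\rho_T>0$, a sufficiently high initial habit always removes the hump when the other data are held fixed.

## 4 Mean Field Equilibrium with Two Habit Intensities

Now let every $\delta_k$ equal $\delta_+$ or $\delta_-$, where $\delta_+>\delta_->0$. We call the corresponding classes *fast* and *slow*. All classes constructed below have $\theta_k=1$.

Lemma 2.2 does not let us choose the weights $F$, which now enter (2.3) through the initial condition. We therefore make every estimate uniform in $F$.

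### 4.1 Aggregate Spending

**Theorem 4.1.** *Fix $\delta_+>\delta_->0$, $T>0$ and $m\ge1$. There are $2m+2$ classes, differing only in their Sharpe ratios and in their intensities $\delta_\pm$, together with weights and initial data, for which some equilibrium $\overline C$ has at least $m$ humps.*

*Proof.* Let $K=2m+2$ and divide $[0,T]$ into consecutive intervals $I_1,\dots,I_K$ of equal length. Let $t_k$ be the midpoint of $I_k$ and let $J_k$ be its closed middle third. The affine functions $\ell_k(t):=t^2-(t-t_k)^2$ have positive slopes and satisfy $|\ell_k|\le T^2$. On $J_k$ we have $\ell_k>\ell_j$ for all $j\ne k$.

Take $z_0=1$ and $\gamma_k=n^2$, and define $\Lambda_k$ and $b_k$ by $\Lambda_ke^{b_kt}=e^{n\ell_k(t)}$. Let class $k$ be fast if $k$ is even and slow if $k$ is odd. All limits below are as $n\to\infty$ and are uniform in $F$.

Fix $\varepsilon>0$. For large $n$, (2.5) gives
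$$g\le K\delta_+e^{nT^2-n^2\varepsilon}-\delta_-<0\ \text{ when }Z=e^{\varepsilon},\qquad g\ge\delta_-e^{n^2\varepsilon-nT^2}-\delta_+>0\ \text{ when }Z=e^{-\varepsilon}.$$
Hence $Z\to1$ uniformly on $[0,T]$. Integrating (2.3) then shows that $\int_0^TQ^k$ is bounded. Since $Q^j/Q^k=e^{n(\ell_j-\ell_k)}$, we get $\int_{J_k}Q^j\to0$ for $j\ne k$.

Let $\delta_k'$ be the intensity that class $k$ does not have, and let $R^k$ be the sum of the $Y^j$ over the classes with that intensity. Integrating $\dot Z=\sum_j\delta_j(Q^j-Y^j)$ over $J_k$ gives
$$\delta_k\int_{J_k}Q^k=\delta_k\int_{J_k}(Z-R^k)+\delta_k'\int_{J_k}R^k+o(1).$$
Therefore
$$\int_{J_k}\sum_jQ^j=|J_k|+\Big(\frac{\delta'_k}{\delta_k}-1\Big)\int_{J_k}R^k+o(1).\tag{4.1}$$

Let $k\ge2$. The classes in $R^{k-1}$ spend $o(1)$ during $J_{k-1}$. At the right end of that interval we thus have $R^{k-1}\le e^{-\delta_-|J_1|}+o(1)$. Since $R^k=Z-R^{k-1}$ and $\dot R^k\ge-\delta_+R^k$, it follows that
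$$R^k\ge e^{-\delta_+T}\big(1-e^{-\delta_-|J_1|}\big)+o(1)\quad\text{on }J_k.$$

Fix $n$ large and apply Lemma 2.2. By (4.1), the average of $\overline C$ over $J_k$ is below $1$ for $k=2,4,\dots,2m+2$ and above $1$ for $k=3,5,\dots,2m+1$. This gives $m$ humps. ∎

If the intensities may be chosen, aggregate spending obeys no restriction that is closed under uniform limits.

**Theorem 4.2.** *Let $f:[0,T]\to(0,\infty)$ be continuous and let $\varepsilon>0$. There are two intensities, finitely many classes having these intensities, weights and initial data for which some equilibrium satisfies $\sup_{[0,T]}|\overline C-f|<\varepsilon$.*

*Proof.* The function $\widehat Z_t:=((1+e^{4t})/2)^{1/2}$ solves $d\widehat Z/dt=e^{4t}/\widehat Z$ with $\widehat Z_0=1$. Put $\xi_t:=e^{4t}/(1+e^{4t})\ge1/2$, and write $f(t)=\varphi(\xi_t)$ with $\varphi$ positive and continuous on $[0,1]$. Note that
$$\xi_t^j(1-\xi_t)^{n-j}=2^{-n}e^{4jt}\widehat Z_t^{-2n}.$$
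The Bernstein polynomials of $\varphi$ converge uniformly to $\varphi$, and their term with $j=0$ is at most $2^{-n}\varphi(0)$ at $\xi_t$. Hence, for large $n$ and $A_j:=2^{-n}\binom nj\varphi(j/n)>0$,
$$\sup_{[0,T]}\Big|f-\sum_{j=1}^nA_je^{4jt}\widehat Z_t^{-2n}\Big|<\frac\varepsilon2 .$$

Fix this $n$. For $\eta\in(0,1)$ take $\delta_+=\eta$, $\delta_-=\eta^3$ and $z_0=\eta^2$. Introduce one fast class with $(b,\gamma,\Lambda)=(4,1,\eta^3)$, and slow classes with $(b,\gamma,\Lambda)=(4j,2n,A_jz_0^{2n})$ for $j=1,\dots,n$. With $\widetilde Z:=Z/z_0$, the system (2.3) gives
$$\sum_kQ^k=\eta\frac{e^{4t}}{\widetilde Z}+\sum_jA_je^{4jt}\widetilde Z^{-2n},\qquad \frac{d\widetilde Z}{dt}=\frac{e^{4t}}{\widetilde Z}+\eta\sum_jA_je^{4jt}\widetilde Z^{-2n}-\sum_k\delta_k\frac{Y^k}{z_0}.$$
The last sum lies in $[0,\eta\widetilde Z]$. Thus $\widetilde Z\ge e^{-T}$, and $\widetilde Z$ is bounded above uniformly in $\eta$ and $F$. By Gronwall's inequality, $\widetilde Z\to\widehat Z$ as $\eta\to0$, uniformly in $t$ and $F$. Take $\eta$ small and apply Lemma 2.2. ∎

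### 4.2 Consumption of a Single Class

By (2.6), repeated humps in the spending of one class require $g$ to cross a fixed level many times. The next theorem shows that this can happen however close the two intensities are.

**Theorem 4.3.** *Fix $\delta_+>\delta_->0$ and $m\ge1$. There are finitely many classes with intensities $\delta_\pm$, weights, initial data and a horizon for which some equilibrium has a class whose ratio and spending both have at least $m$ humps.*

We prepare the proof with two lemmas. Set $z_0=1$ and $\Delta:=\delta_+-\delta_-$. Let $s:=\sum_{\rm fast}Y^k/Z\in[0,1]$ be the share of the fast classes in the habit. Then (2.3) becomes the autonomous system
$$\dot h_k=\alpha_kh_k(r_k-g),\qquad \dot s=\sum_{\rm fast}h_k-(\delta_++g)s,\qquad g=\sum_kh_k-\delta_--\Delta s,\tag{4.2}$$
with $h_k(0)=\delta_k\Lambda_k$ and $s_0=\sum_{\rm fast}F_k$. Since $g\ge h_k-\delta_+$, we have
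$$h_k\le\max\big(h_k(0),r_k+\delta_+\big),\qquad \frac d{dt}\Big(\frac{\log h_k}{\alpha_k}-\frac{\log h_j}{\alpha_j}\Big)=r_k-r_j.\tag{4.3}$$
The second identity is the one behind Volterra's principle of competitive exclusion.

The first lemma, proved in Appendix B, describes an overshoot.

**Lemma 4.4.** *Consider (4.2) with one fast class $u$, having parameters $(\alpha_u,r_u)$, and one slow class $v$, having parameters $(\alpha_v,q)$. Suppose that*
$$\alpha_u(q-r_u)>\delta_++q,\qquad \alpha_v(\delta_-+q)>\delta_++q.\tag{4.4}$$
*If $h_u(0),h_v(0)>0$ and $s_0\in[0,1]$, then $g_t>q$ for some $t>0$.*

A *configuration* is a finite list of classes $(\alpha_k,r_k,\delta_k)$, with $\alpha_k>1$ and $r_k>0$, together with initial values $h_k(0)>0$. We say that it *oscillates $m$ times about $q$* if, for every $s_0\in[0,1]$, there are times $t_1<\dots<t_{2m}$ with $g_{t_i}<q$ for odd $i$ and $g_{t_i}>q$ for even $i$.

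This property is stable. By continuous dependence and the compactness of $[0,1]$, there are $L,\eta>0$ such that, for every $s_0$, the times can be chosen with
$$t_i\le L,\qquad |g_{t_i}-q|>2\eta.\tag{4.5}$$
Suppose we add a class with fixed parameters and let its initial value tend to zero. Then the change in $g$ tends to zero, uniformly in $s_0$ and on bounded time intervals. So the oscillation survives a small change of $q$ and the addition of a class with a sufficiently small initial value.

**Lemma 4.5.** *For every $m\ge0$, some configuration oscillates $m$ times about a level $q$ larger than all its rates $r_k$.*

*Proof.* The case $m=0$ is trivial. Suppose that a configuration works for $m$ and $q$, and call its classes *old*. Choose $r_u$ strictly between the largest old rate and $q$, and choose $\alpha_u,\alpha_v>1$ satisfying (4.4).

First add a fast class $u$ with parameters $(\alpha_u,r_u)$. Fix $h_u(0)>0$ so small that the $m$ oscillations persist, within some interval $[0,L]$. Then add a slow class $v$ with parameters $(\alpha_v,q)$ and $h_v(0)=\varepsilon<\delta_-/4$. For small $\varepsilon$ the $m$ oscillations in $[0,L]$ still persist. We show that a further one occurs after $L$. All constants below are independent of $\varepsilon$ and $s_0$.

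By (4.3), the $h_k$ and $g$ are bounded, and each old class satisfies
$$h_k(t)\le M e^{-\alpha_k(r_u-r_k)t}.\tag{4.6}$$
Hence there is $L'\ge L$ after which the old $h_k$ sum to at most $\delta_-/4$. Let $\tau$ be the first time at which $h_v=\delta_-/4$. Since $g$ is bounded, $\tau\to\infty$ as $\varepsilon\to0$, uniformly in $s_0$. We assume from now on that $\tau>L'$.

On $[L',\tau)$ we have $g\le h_u-\delta_-/2$, so $h_u$ increases whenever $h_u\le\delta_-/2$. As $g$ is bounded, $h_u(L')$ is bounded away from zero. Therefore $h_u\ge\underline h$ on $[L',\tau)$, for a constant $\underline h>0$.

If $\tau$ were infinite, the identity in (4.3) and $q>r_u$ would force $h_v\to\infty$. So $\tau$ is finite. Since $h_v(L')<h_v(\tau)$, there is a time in $(L',\tau)$ at which $\dot h_v>0$, that is, $g<q$.

We claim that, for all small $\varepsilon$ and all $s_0$, we have $g>q$ at some time after $\tau$. Otherwise there are $\varepsilon_n\to0$ and initial shares $s_0^n$ for which $g\le q$ after $\tau_n$. Along a subsequence, the states at time $\tau_n$ converge. In the limit the old coordinates vanish by (4.6), while $h_u\ge\underline h$ and $h_v=\delta_-/4$. By continuous dependence, the solution of (4.2) from this limit state has $g\le q$ at all times. This contradicts Lemma 4.4.

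For small $\varepsilon$, the new configuration thus oscillates $m+1$ times about $q$, which is its largest rate. By (4.5), it also does so about a slightly higher level. ∎

*Proof of Theorem 4.3.* Take a configuration and a level $q$ from Lemma 4.5, and $L,\eta$ as in (4.5). Choose $M>\max(1,\sum_kh_k(0)/q)$. Since $h_k(t)=h_k(0)(e^{r_kt}/Z_t)^{\alpha_k}$, we have $g_t<q$ whenever $Z_t=Me^{qt}$. Hence
$$e^{-\delta_+t}\le Z_t\le Me^{qt}\qquad\text{for all }t\ge0\text{ and }s_0\in[0,1].$$

Fix $\gamma>2q/\eta$ and put $\phi_t:=(e^{qt}/Z_t)^\gamma$. Then $\phi\ge M^{-\gamma}$ everywhere, and $\phi\le e^{\gamma(q+\delta_+)L}$ on $[0,L]$. We can therefore fix $T>L$ so large that, for all $s_0$,
$$\sup_{t\le L}\ \frac{\phi_t}{\int_t^T\phi}<\frac{\gamma\eta}2.\tag{4.7}$$

Add one more slow class, with this $\gamma$ and with $b=q(2+\gamma)$, so that $a=\gamma q$. Take its initial value so small that, for all $s_0$, the rate $g$ changes by less than $\eta$ on $[0,T]$ and the left side of (4.7) stays below $\gamma\eta$. Now apply Lemma 2.2.

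By (2.1), the ratio of the new class satisfies $0<c_t\le\phi_t/\int_t^T\phi<\gamma\eta$ on $[0,L]$. By (2.6), its ratio and spending obey
$$\frac{\dot c}c=c+\gamma(q-g),\qquad \frac{\dot C}C=2q+\gamma(q-g).$$
Both $c$ and $2q$ lie in $(0,\gamma\eta)$, while $|q-g_{t_i}|>\eta$. So both derivatives are positive at $t_i$ for odd $i$ and negative for even $i$. Each interval $(t_{2j-1},t_{2j})$ contains a hump of $c$ and a hump of $C$. ∎

## 5 Numerical Illustrations

We apply the formulas of Section 3.2 to two parameter sets from Liang and Zhang (2024, Section 5). Both have $T=1$, $\theta=1$ and $\sigma=0.2$.

Their heterogeneous experiment has $\delta=0.1$, $x_0=5$ and $z_0=1$. Keep only its second class, with $\mu=0.4$ and $p=0.5$. Then $(a,b,\nu,\gamma,y^*)=(4,12,4,1,61)$ and
$$e^2\sqrt y\le\Xi(y)\le15y+e^2\sqrt y.$$
The equation $\Xi(y)=5$ thus gives $0.1<y<1$. Hence $g_0<0$ and $w_0>0$. Also $H(y)=6.1/(1+(61/y-1)e^{-12.2})\in(6,6.1)$, so
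$$w_T<\sqrt{61}\,e^{-4}+4.1-6<0.$$
The ratio therefore has a hump at this low initial habit even when all agents are identical.

Their high-habit experiment on $\delta$ has $\mu=0.2$, $p=0.8$, $x_0=8$, $z_0=10$ and $\delta\le0.5$. Here $(a,b,\nu,\gamma)=(10,15,2.5,4)$ and $\Xi(y)\ge y^{1/5}e^8$, so $y\le e^{-40}$. It follows that $h(t)\le\delta ye^{17.5t}<\delta$, which gives $g<0$ and $w>0$ on $[0,1]$. With the parameters as printed, the ratio is strictly increasing, so the exact solution does not show the hump reported for this experiment.

## 6 Conclusions and Open Problems

In the undiscounted power utility game, a common habit intensity allows each class at most one hump and rules out a hump in aggregate spending. Heterogeneity in returns, risk aversion and competition weights does not change this. For any two distinct intensities, the number of humps is unbounded over populations. The assumption of a common intensity therefore has observable consequences.

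The examples of Section 4 use utility exponents that may be close to $1$ and weights that we do not control. It is open how many humps two intensities allow when the parameters are confined to a calibrated range. We also do not know the largest possible number of humps for a given number of classes.

## Appendix A. Proof of Lemma 2.2

For $F$ in the closed simplex, let $Z^F$ solve (2.3), and define $\overline X^F$ by the first formula in (2.4), with $0\log0:=0$. Both depend continuously on $F$. Put
$$B_k(F):=\Lambda_k\Big(\int_0^Te^{a_kt}(Z^F_t)^{-\gamma_k}dt+e^{a_kT}(\overline X^F)^{-\gamma_k}\Big)>0.$$
By Brouwer's theorem, the map $F\mapsto B(F)/\sum_jB_j(F)$ has a fixed point $F$, and its entries are positive. With $x_0:=\sum_jB_j(F)$ we have $\Lambda_kN^k_0=B_k(F)=F_kx_0$ for every $k$. Thus (2.3) and (2.4) hold. ∎

## Appendix B. Proof of Lemma 4.4

Put $\omega:=\delta_++q$ and suppose that $D:=q-g\ge0$ at all times. Since $\dot h_v=\alpha_vh_vD$ and $h_v$ is bounded, $h_v$ converges and $\int_0^\infty D<\infty$. Next,
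$$h_u(t)=h_u(0)\exp\Big(-\alpha_u(q-r_u)t+\alpha_u\int_0^tD\Big).$$
By (4.4), $e^{\omega t}h_u$ decays exponentially. So does $e^{\omega t}\dot h_u$, because $g$ is bounded.

The equation $\dot s=h_u-(\omega-D)s$ gives
$$\frac d{dt}\Big(s\,e^{\omega t-\int_0^tD}\Big)=h_u\,e^{\omega t-\int_0^tD}.$$
The right side is positive and integrable, so $e^{\omega t}s_t$ tends to some $\ell\in(0,\infty)$.

Now $D=q+\delta_--h_u-h_v+\Delta s$ converges, and its limit is zero because $D$ is integrable. Hence $h_v\to q+\delta_-$ and $e^{\omega t}\dot s\to-\omega\ell$. Finally,
$$\frac d{dt}\big(e^{\omega t}D\big)=(\omega-\alpha_vh_v)e^{\omega t}D+e^{\omega t}\big(\Delta\dot s-\dot h_u\big).$$
By (4.4), the first term is nonpositive for large $t$. The second tends to $-\Delta\omega\ell<0$. Therefore $e^{\omega t}D\to-\infty$, which contradicts $D\ge0$. ∎

## References

Abel, A. B. (1990). Asset prices under habit formation and catching up with the Joneses. *American Economic Review* 80(2), 38–42.

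Angoshtari, B., Bayraktar, E. and Young, V. R. (2023). Optimal consumption under a habit-formation constraint: the deterministic case. *SIAM Journal on Financial Mathematics* 14(2), 557–597.

Bo, L., Wang, S. and Yu, X. (2022). A mean field game approach to equilibrium consumption under external habit formation. arXiv:2206.13341.

Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics* 1(1), 15–21.

Fernández-Villaverde, J. and Krueger, D. (2007). Consumption over the life cycle: facts from Consumer Expenditure Survey data. *Review of Economics and Statistics* 89(3), 552–565.

Kraft, H., Munk, C., Seifried, F. T. and Wagner, S. (2017). Consumption habits and humps. *Economic Theory* 64(2), 305–330.

Lacker, D. and Soret, A. (2020). Many-player games of optimal consumption and investment under relative performance criteria. *Mathematics and Financial Economics* 14, 263–281.

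Liang, Z. and Zhang, K. (2024). A mean field game approach to relative investment-consumption games with habit formation. arXiv:2401.15659.

Lorz, A., Mirrahimi, S. and Perthame, B. (2011). Dirac mass dynamics in multidimensional nonlocal parabolic equations. *Communications in Partial Differential Equations* 36(6), 1071–1098.

Perthame, B. and Barles, G. (2008). Dirac concentrations in Lotka–Volterra parabolic PDEs. *Indiana University Mathematics Journal* 57(7), 3275–3301.

Thurow, L. C. (1969). The optimum lifetime distribution of consumption expenditures. *American Economic Review* 59(3), 324–330.
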